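# Differential privacy of stopped and selected states of Markov chain Monte Carlo algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the differential privacy (DP) of releasing one state of a Markov chain Monte Carlo (MCMC) algorithm when that state is chosen by inspecting the whole run, as with the best state or the first state in a given set. We first treat arbitrary Markov chains whose state at each fixed time is $\varepsilon_0$-DP from every starting point. Stopping such a chain at a hitting time within $N$ steps multiplies $\varepsilon_0$ by $O(\sqrt{\log N}\log(1/\delta))$, and the order $\sqrt{\log N}$ is attained. No mixing, reversibility or contraction is assumed. We then treat the unadjusted Langevin algorithm and its stochastic gradient variant with non-convex potentials. For these we determine the worst-case privacy of the best state up to a universal constant, jointly in the noise level, the running time and $\delta$. It has the same order as for independent Gaussian draws, one per relaxation time, in every dimension.

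## 1 Introduction

How private an MCMC algorithm is depends on what it publishes. Bertazzi, Johnston, Roberts and Durmus (2025) study Langevin chains whose potential is a strongly convex function plus a Lipschitz, possibly non-convex, data term. They prove that the state after $N$ steps has a privacy parameter bounded in $N$, whereas their parameter for the path grows at least like $\sqrt N$. Many outputs lie between the two, because they consist of one state chosen by looking at all of them. A user may keep the state with the best validation score, or stop once the chain reaches an acceptable region. In non-convex problems, a selected state can have accuracy guarantees long before the chain mixes (Zhang et al., 2017).

Two lines of work come close to such outputs. Analyses with hidden intermediate states (Feldman et al., 2018; Chourasia et al., 2021; Altschuler and Talwar, 2022; Bok et al., 2024) release the state at a time that is fixed or independent of the path. Private selection (Liu and Talwar, 2019; Papernot and Steinke, 2022; Cohen and Lyu, 2023) allows the choice to depend on the candidates, but the candidates must not share a hidden state. In particular, Cohen and Lyu show that the best of any number of independent $\varepsilon_0$-DP candidates is $(O(\varepsilon_0\log(1/\delta)),\delta)$-DP. Applying this to MCMC takes a fresh run for each candidate. For the states of a single run, we know of no published guarantee better than that of the path.

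**Contributions of this work.** We ask how much privacy is lost by selecting a state from a run, and answer in two settings.

Section 3 concerns general Markov chains. Theorem 3.2 turns any guarantee for fixed times into a guarantee for the first state in a set and for the $k$ best states. The proof simulates the output using a number of private draws that is logarithmic in $N$. Proposition 3.4 shows that the resulting factor $\sqrt{\log N}$ is necessary.

Section 4 concerns Langevin-based algorithms. Theorem 4.2 and Proposition 4.3 show that the worst-case privacy parameter of the best state has order
$$\mu\,\log(1/\delta)\sqrt{\log\frac{eT}{\log(1/\delta)}},$$
where $T$ is the number of relaxation times in the run and $\mu$ is the signal-to-noise ratio of one of them. In both sections the score is any measurable function, and no noise is added to the algorithm.

## 2 Preliminaries

Two laws $\nu,\nu'$ are $(\varepsilon,\delta)$-*indistinguishable* if $\nu(B)\le e^\varepsilon\nu'(B)+\delta$ for all measurable $B$, and likewise with $\nu,\nu'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if this holds for its laws on any two adjacent datasets $\mathcal D,\mathcal D'$. For non-negative numbers, measures or kernels, $a\asymp_\eta a'$ means $e^{-\eta}a\le a'\le e^\eta a$. The letters $C,c_0$ denote positive universal constants that may change between lines. Throughout, $\delta\le1/e$ and
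$$\ell=\log(1/\delta).$$

We use two standard facts.

* **(F1)** If two laws are $(\varepsilon,\delta)$-indistinguishable and each is changed by at most $\zeta$ in total variation, the new laws are $(\varepsilon,\delta+(1+e^\varepsilon)\zeta)$-indistinguishable (Bertazzi et al., 2025, Proposition A.2).
* **(F2)** Suppose two sequences of at most $M$ draws have conditional laws related by $\asymp_\eta$ given any common past. Then they are $(M\eta^2/2+\eta\sqrt{2M\log(1/\delta)},\delta)$-indistinguishable (Dwork et al., 2010; Bun and Steinke, 2016).

Let $X_0=x_0,X_1,\dots,X_N$ be a Markov chain on a standard Borel space $\mathrm E$, possibly inhomogeneous. Its kernel from time $s$ to time $t$ is $P^{\mathcal D}_{s,t}$. Fix measurable sets $S_n\subset\mathrm E$ and a measurable real score $g(n,x)$, which, like $x_0$, do not depend on the data. We consider two outputs.

* $\mathcal A_{\rm stop}(\mathcal D)=(\tau,X_\tau)$, where $\tau$ is the first $n\in\{1,\dots,N\}$ with $X_n\in S_n$. The output is $\bot$ if there is no such $n$.
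* $\mathcal A_k(\mathcal D)$, for $k\le N$, consists of the $k$ pairs $(n,X_n)$, $1\le n\le N$, with the smallest scores. Ties go to the earlier time.

Taking $g(n,x)=\mathbf 1\{x\notin S_n\}$ makes $\mathcal A_{\rm stop}$ a function of $\mathcal A_1$.

## 3 From fixed times to selected times

### 3.1 Differential privacy of the stopped state and of the best states

The question of this section is: *if the state at every fixed time is private, and nothing else is known about the chain, how private is a selected state?*

**Assumption 3.1 (Privacy at fixed times).** For all $0\le s<t\le N$, all $x\in\mathrm E$ and all adjacent $\mathcal D,\mathcal D'$, the laws $P^{\mathcal D}_{s,t}(x,\cdot)$ and $P^{\mathcal D'}_{s,t}(x,\cdot)$ are $(\varepsilon_0,\delta_0)$-indistinguishable.

Uniform-in-time bounds for the final state, including those of Bertazzi et al., have this form.

It matters that every starting point is covered. Consider a nearest-neighbour walk on $\mathbb Z/m\mathbb Z$ with $X_1$ uniform and with a small drift whose sign is a secret bit. Each step is private and each $X_n$ is exactly uniform. Yet the first point visited in $\{0,1\}$ reveals the bit with probability tending to one as $m\to\infty$ and $N/m\to\infty$.

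**Theorem 3.2.** *Let $N\ge2$ and $H=\lceil\log_2N\rceil$. Suppose Assumption 3.1 holds with $\delta_0\le2^{-11}\varepsilon_0^2\,\delta\,N^{-4}$. Each statement below holds whenever its value of $\varepsilon$ is at most $1$.*

*(i) $\mathcal A_{\rm stop}$ is $(\varepsilon,\delta)$-DP with $\varepsilon=C\varepsilon_0\,\ell\sqrt H$.*

*(ii) $\mathcal A_k$ is $(\varepsilon,\delta)$-DP with $\varepsilon=C\varepsilon_0\sqrt{H\ell\,(k+\ell+\log H)}$.*

*Proof.* We generate the path by repeatedly sampling midpoints of bridges, and abandon intervals that cannot contain the output. A last-exit decomposition shows that the probability that a bridge hits a set is stable, whatever its length. The probability of missing the set need not be stable, so we keep some empty intervals as decoys and never condition on a miss. Every draw is then $O(\varepsilon_0)$-DP, and few draws are made at each of the $H$ scales. Appendices A.1–A.5 contain the complete argument. ∎

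**Remark 3.3.** The score may use the data through a private evaluation, such as a noisy training loss. Suppose each state receives a freshly randomised $(\varepsilon_1,\delta_1)$-DP evaluation. Then the chain of pairs (state, evaluation) satisfies Assumption 3.1 with parameters $(\varepsilon_0+\varepsilon_1,\delta_0+\delta_1)$.

### 3.2 The dependence on the number of steps is necessary

For independent states, the factor $\ell$ is necessary and no dependence on $N$ arises (Liu and Talwar, 2019; Cohen and Lyu, 2023). Markov chains behave differently.

**Proposition 3.4.** *Let $N=2^H$ with $H\ge1$, and let $0<\varepsilon_0\le H^{-1/2}$. There are a finite-state chain satisfying Assumption 3.1 with $\delta_0=0$ and sets $S_n$ such that, if $\mathcal A_{\rm stop}$ is $(\varepsilon,\delta)$-DP, then*
$$\varepsilon+\delta\ge\varepsilon_0\sqrt H/7 .$$

*Proof.* The state stores a randomised response for each dyadic scale, encrypted with a one-time pad. The pads hide all but one response between any two fixed times. Knowing that a visit is the first one reveals about half of the pads. The construction is in Appendix A.6. ∎

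For fixed $\varepsilon,\delta>0$ with $\varepsilon+\delta<1/7$, the largest $\varepsilon_0$ that makes every stopped state $(\varepsilon,\delta)$-DP therefore has order exactly $1/\sqrt{\log N}$.

## 4 Selected states of Langevin-based algorithms

### 4.1 The best state of ULA and noisy SGD

Consider the chain on $\mathbb R^d$
$$x_{n+1}=\Phi_{\mathcal D}(x_n,\omega_{n+1})+\sqrt{2\gamma/\beta}\,z_{n+1}.\tag{1}$$
The $z_n$ are independent standard Gaussian vectors. The $\omega_n$, which represent mini-batches, are i.i.d. and independent of the $z_n$.

**Assumption 4.1.** There are $\lambda,c>0$ with $\gamma\lambda\le1$ and the following property. For any adjacent $\mathcal D,\mathcal D'$, there is a $(1-\gamma\lambda)$-Lipschitz map $\Phi$ such that $\Phi_{\mathcal D}(x,\omega)$ and $\Phi_{\mathcal D'}(x,\omega)$ are within distance $\gamma c$ of $\Phi(x)$ for all $x,\omega$.

This covers the unadjusted Langevin algorithm (ULA) and noisy stochastic gradient descent (SGD) under Assumptions 5.1 and 5.5 of Bertazzi et al. Their potential is $K+V_{\mathcal D}$, where $K$ is $a$-strongly convex with $L$-Lipschitz gradient, the data gradients are bounded by $c$, and $\gamma<2a/L^2$. One takes $\Phi=\mathrm{id}-\gamma\nabla K$ and $\lambda=a-\gamma L^2/2$. For ULA on a smooth, strongly convex potential, one can instead take $\Phi=\Phi_{\mathcal D}$, and $c$ is then the sensitivity of the gradient to one record.

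Put
$$\mu=c\sqrt{\beta/\lambda},\qquad T=\lceil\gamma\lambda N\rceil .$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $\ell\le T$. For every score $g$, the output $\mathcal A_1$ of the chain (1) is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=C\mu\,\ell\sqrt{\log(eT/\ell)},$$
*whenever this value is at most $1$. The same holds for $\mathcal A_{\rm stop}$.*

*Proof.* We interpolate between (1) and the chain driven by $\Phi$. The derivative of the log-likelihood splits into terms that are centred given the path outside a time window, and whose size decays geometrically with the window's length. Such a term contributes only if resampling its window can change the winner. The number of such disjoint windows has a geometric tail. Appendices B.1–B.2 contain the complete argument. ∎

**Proposition 4.3.** *For every $\mu>0$ and integer $T\ge\ell$, there are a one-dimensional ULA satisfying Assumption 4.1 with these values of $\mu,T$ and a score such that, if $\mathcal A_1$ is $(\varepsilon,\delta)$-DP, then*
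$$\varepsilon\ge c_0\,\mu\,\ell\sqrt{\log(eT/\ell)}-2\delta^{3/4}.$$

*Proof.* Take a quadratic potential and release the largest state; see Appendix B.3. ∎

### 4.2 Commentary on the bounds

For the chain (1), in the range $\varepsilon\le1$, the three outputs compare as follows.

| Output | Order of $\varepsilon$ | Source |
|---|---|---|
| Final state | bounded in $T$ | Bertazzi et al., Theorems 5.2 and 5.6 |
| Best state | $\mu\,\ell\sqrt{\log(eT/\ell)}$ | Theorem 4.2 and Proposition 4.3 |
| Path | $\mu\sqrt{T\ell}$ | Bertazzi et al., Theorems 5.4 and 5.8 |

The last two rows meet at $T=\ell$. For a fixed privacy budget, the path bound permits about $\mu^{-2}$ relaxation times. Theorem 4.2 permits a number exponential in $\mu^{-2}$, and Proposition 4.3 shows that the exponent has the right order.

We have not optimised the universal constants. For general chains, Theorem 3.2(i) is optimal in $N$ and in $\delta$ separately, but we do not show that the product $\ell\sqrt H$ is necessary. Nor do we know whether the term $\log H$ in (ii) is needed; it is absorbed as soon as $\delta\le1/H$.

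## 5 Conclusions

Privacy at fixed times implies privacy at hitting times for every Markov chain, with a loss of exact order $\sqrt{\log N}$ in the length of the run. For non-convex Langevin algorithms under Assumption 4.1, selecting from one run costs no more, up to a constant, than selecting among independent Gaussian draws. Rules that depend on the history in other ways, such as convergence diagnostics, are not covered and remain to be studied.

## Impact Statement

This work is theoretical. Its lower bounds show that a guarantee proved for the final state should not be quoted unchanged for a selected one.

## A Proofs and auxiliary results for Section 3

Fix adjacent datasets $\mathcal D,\mathcal D'$. Unprimed quantities refer to $\mathcal D$ and primed quantities to $\mathcal D'$.

### A.1 Reduction to pure differential privacy

**Lemma A.1.** *Suppose Assumption 3.1 holds with $0<\varepsilon_0\le1/2$ and $\delta_0\le2^{-11}\varepsilon_0^2N^{-4}$. There are two chains on a larger space with $\tilde P_{s,t}\asymp_{3\varepsilon_0}\tilde P'_{s,t}$ for all $s<t$, whose path laws are within $4N^2\delta_0/\varepsilon_0$ of the original ones in total variation.*

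*Proof.* We add rare jumps that are common to both chains.

Work with kernels on $\{0,\dots,N\}\times\mathrm E$, and let $\|\cdot\|$ be the supremum of the row masses. Let $\mathsf P$ be the one-step space-time kernel, which is zero at time $N$. Put
$$G=\sum_{j\ge0}\mathsf P^j,\qquad \bar G=G+G',\qquad \Delta=(G-e^{\varepsilon_0}G')_++(G'-e^{\varepsilon_0}G)_+ .$$
Then $\|\bar G\|\le h:=4N$ and $\|\Delta\|\le b:=2N\delta_0$, and $\Delta$ moves strictly forward in time. Define
$$\Psi(J)=\Delta+\Delta J\bar G+2\bar GJ\Delta+\sum_{j\ge2}(\bar GJ)^j\bar G,\qquad \vartheta=\frac{2b}{\varepsilon_0}\le\frac{\varepsilon_0}{8h^3}.$$
If $\|J\|\le\vartheta$, then
$$\|\Psi(J)\|\le b+3bh\vartheta+2h^3\vartheta^2\le2b=\varepsilon_0\vartheta.$$
Iterating the monotone map $\Psi/\varepsilon_0$ from zero therefore gives a strictly forward kernel $J$ with $\|J\|\le\vartheta$ and $\Psi(J)=\varepsilon_0J$.

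Let $\tilde G=\sum_j(\mathsf P+J)^j=\sum_j(GJ)^jG$, and define $\tilde G'$ with the same $J$. Apply $G\le e^{\varepsilon_0}G'+\Delta$ to the terms $G$ and $GJG$, and $G\le\bar G$ to the rest. Since $J\le\tilde G'$, we obtain
$$\tilde G\le e^{2\varepsilon_0}(G'+G'JG')+\Psi(J)\le(e^{2\varepsilon_0}+\varepsilon_0)\tilde G'\le e^{3\varepsilon_0}\tilde G'.$$
The reverse inequality is symmetric.

We now define the chains. From a state in $\mathrm E$, make the original move with weight $1$, or choose a destination $(t,y)$ with weight given by $J$. In the second case, wait in a new state labelled $(t,y)$, with weight $1$ per step, and arrive at $y$ at time $t$. Divide the weights of every step by $1+\vartheta$ and send the missing mass to an absorbing state. Waiting states whose time has passed, which are unreachable, are also sent there.

From time $s$ and a state in $\mathrm E$, the law at time $t$ restricted to $\mathrm E$ is given by $(1+\vartheta)^{-(t-s)}\tilde G$. Decompose the rest of the law according to the last visit to $\mathrm E$. It is obtained from the earlier restrictions by kernels common to both chains. The moves from a new state are also common to both chains until they return to $\mathrm E$. Hence $\tilde P_{s,t}\asymp_{3\varepsilon_0}\tilde P'_{s,t}$. Only original moves are made, except with probability at most $N\vartheta$. ∎

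In Appendices A.2–A.4 we assume that $N=2^H$ and that $P_{s,t}\asymp_\eta P'_{s,t}$ for all $s\le t$, with $\eta\le1/100$. We also assume that $g$ takes finitely many integer values.

### A.2 Stability of bridges and hitting probabilities

A *node* $\mathsf n$ is a dyadic interval $(s,t]\subset(0,N]$ together with endpoint values $x,z$. It is a *leaf* if $t=s+1$. Otherwise, let $b_{\mathsf n}$ be a version of the law of the midpoint $X_{(s+t)/2}$ given $X_s=x$ and $X_t=z$. A value of the midpoint determines two children.

Sampling midpoints recursively, as in Lévy's construction of Brownian motion, produces the bridge $\{(n,X_n):s<n\le t\}$. Let $r_{\mathsf n}(v)$ be the probability that this bridge contains a point of score at most $v$.

**Lemma A.2.** *For almost every node, $b_{\mathsf n}\asymp_{3\eta}b'_{\mathsf n}$, and $r_{\mathsf n}(v)\asymp_{4\eta}r'_{\mathsf n}(v)$ for all $v$.*

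*Proof.* Given $X_s=x$, the joint laws of the midpoint and $X_t$ are related by $\asymp_{2\eta}$, and the laws of $X_t$ by $\asymp_\eta$. Disintegration gives the first claim.

For the second we use the classical last-exit decomposition (Chung, 1973; see also Benjamini et al., 1995). Let $S_n=\{g(n,\cdot)\le v\}$, and let $\tau$ be the first $n>s$ with $X_n\in S_n$. For a measurable set $B$, put
$$R(B)=\mathbb P_{s,x}(\tau\le t,\ X_t\in B),$$
$$f_n(y)=\mathbf 1_{S_n}(y)\,\mathbb P_{n,y}(X_j\notin S_j\text{ for }n<j\le t,\ X_t\in B).$$
Summing over the time of the last visit gives
$$R(B)=\sum_{n=s+1}^tP_{s,n}f_n(x),\qquad P_{j,t}(y,B)=\sum_{n=j}^tP_{j,n}f_n(y)\quad\text{for }y\in S_j .$$
By the strong Markov property, and because $f_n(X_n)=0$ for $n<\tau$,
$$\begin{aligned}
R'(B)&\le e^{\eta}\,\mathbb E'_{s,x}\Big[\mathbf 1_{\tau\le t}\sum_{n=\tau}^tP_{\tau,n}f_n(X_\tau)\Big]
\le e^{2\eta}\,\mathbb E'_{s,x}\Big[\mathbf 1_{\tau\le t}\sum_{n=\tau}^tP'_{\tau,n}f_n(X_\tau)\Big]\\
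&=e^{2\eta}\sum_{n=s+1}^tP'_{s,n}f_n(x)\le e^{3\eta}R(B).
\end{aligned}$$
By symmetry, $R\asymp_{3\eta}R'$. As a function of $z$, $r_{\mathsf n}(v)$ is the density of $R$ with respect to $P_{s,t}(x,\cdot)$. The claim follows. ∎

Every midpoint below is drawn from a law absolutely continuous with respect to $b_{\mathsf n}$. The exceptional nodes are therefore almost surely never met.

### A.3 Two private moves

A *particle* is one of the following objects. Each has a random *content*, which is a finite set of space-time points.

* A *free* particle is a node. Its content is its bridge.
* A *marked* particle is a pair $(\mathsf n,v)$ with $r_{\mathsf n}(v)>0$. With probability $2/3$ its content is empty. Otherwise it is the set of points of score at most $v$ on a bridge conditioned to have such a point.

Contents are not sampled until the leaves are reached. Different particles have independent contents. The content of a leaf particle has the same law under both chains.

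Let $u$ be a level not exceeding any mark. The *$u$-content* of a particle is the part of its content with score at most $u$. Let $h(u)$ be the probability that it is non-empty. Thus $h(u)=r_{\mathsf n}(u)$ for a free particle and $h(u)=r_{\mathsf n}(u)/(3r_{\mathsf n}(v))$ for a marked one. In both cases $h(u)\asymp_{8\eta}h'(u)$.

We define two moves. Under either chain, **all labellings and case distinctions use the unprimed quantities**. Only the probabilities of the outcomes use the quantities of the chain being simulated.

**Thinning at level $u$.** If $h(u)>1/6$, keep the particle. Otherwise replace it by $(\mathsf n,u)$ with probability $3h(u)$, and delete it with the remaining probability.

**Splitting.** For a free particle, draw the midpoint from $b_{\mathsf n}$ and return both children as free particles.

For a marked particle $(\mathsf n,v)$ and a midpoint $y$, label the children $\mathsf n_0,\mathsf n_1$ so that the numbers $r_i=r_{\mathsf n_i}(v)$ satisfy $r_0\le r_1$. Put $\bar r=r_0+r_1-r_0r_1$. Draw $y$ and an outcome jointly, with probability $b_{\mathsf n}(\mathrm dy)\,W/(3r_{\mathsf n}(v))$, where $W$ is as follows.

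| Case | Outcome | $W$ |
|---|---|---|
| $r_0\le1/4$ | $(\mathsf n_0,v)$ and the free particle $\mathsf n_1$ | $3r_0$ |
| | $(\mathsf n_1,v)$ alone | $3r_1(1-3r_0)$ |
| | no particle | $6r_0r_1$ |
| $r_0>1/4$ | both children, free | $1$ |
| | no particle | $3\bar r-1$ |

In each case the weights add up to $3\bar r$, and $\int\bar r\,\mathrm db_{\mathsf n}=r_{\mathsf n}(v)$. The total mass is therefore one.

**Lemma A.3.** *Both moves are well defined under both chains, and their laws are related by $\asymp_{30\eta}$. Under either chain, the union of the $u$-contents after a move, averaged over the outcome, has the law of the $u$-content before it.*

*Proof.* We start with the comparison. The function $\bar r$ is increasing on $[0,1]^2$, and $\bar r(tr_0,tr_1)\ge t\,\bar r(r_0,r_1)$ for $0\le t\le1$. Hence $\bar r\asymp_{4\eta}\bar r'$.

In the first case of the table, $1-3r_0\ge1/4$, so its relative change is at most $3(e^{4\eta}-1)$. In the second case, $\bar r\ge7/16$, so the relative change of $3\bar r-1$ is at most $\frac{21}5(e^{4\eta}-1)$. Since $\eta\le1/100$, all primed weights are non-negative and $W\asymp_{21\eta}W'$. The factors $b_{\mathsf n}$ and $r_{\mathsf n}(v)$ add $7\eta$.

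In a non-trivial thinning, $3h(u)\le1/2$. Both probabilities then have relative change at most $e^{8\eta}-1$.

For the last claim it suffices to compare the laws on non-empty sets. Before and after a thinning, the $u$-content is non-empty with probability $h(u)$, and is then that of a bridge conditioned to reach level $u$. For splitting a free particle, the claim is the definition of the bridge.

For a marked particle, let $\pi_i$ and $\nu_i$ be the laws of the $v$-contents of $\mathsf n_i$ and $(\mathsf n_i,v)$. Let $\mathbf e$ be the point mass at the empty set, and write $*$ for the law of an independent union. We have $\pi_i=3r_i\nu_i+(1-3r_i)\mathbf e$. On non-empty sets, therefore,
$$\pi_0*\pi_1=3r_0\,\nu_0*\pi_1+3r_1(1-3r_0)\,\nu_1 .$$
So in both cases the laws of the outcomes, weighted by $W$, sum to $\pi_0*\pi_1$ on non-empty sets. Integrating against $b_{\mathsf n}/(3r_{\mathsf n}(v))$ gives the law of the content of $(\mathsf n,v)$. Finally, restrict to scores at most $u\le v$. ∎

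### A.4 Simulating the outputs

Bounding privacy by counting the data accesses of a simulation is also the strategy of Cohen and Lyu (2023) for candidates without hidden state.

**Lemma A.4.** *Let $\zeta\le1/10$. Each output below can be simulated, within $\zeta$ in total variation under either chain, by one procedure making at most $M$ draws whose conditional laws are related by $\asymp_{30\eta}$.*

*(i) For $\mathcal A_{\rm stop}$, one can take $M=2+30(H+1)\log(4/\zeta)$.*

*(ii) For $\mathcal A_k$, if distinct times never share a score value, one can take $M=1+84H(k+\log(2H/\zeta))$.*

*Proof.* Both procedures begin by drawing $X_N$ and forming the free particle on $(0,N]$.

(i) Take $g(n,x)=\mathbf 1\{x\notin S_n\}$ and $u=0$. Process particles depth first, earlier intervals first. To process a particle, thin it. If it survives and is not a leaf, split it and process its children. If it survives and is a leaf, sample its $0$-content, and halt with that point if there is one. Return $\bot$ when no particle remains.

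By Lemma A.3 and induction on the depth, expanding all descendants of a particle would produce an exact sample of its $0$-content. The procedure returns the earliest point of this sample for the root, so its output has the law of $\mathcal A_{\rm stop}$.

Given the past, a particle that survives thinning halts the search among its descendants with probability at least $\min(1/3,e^{-8\eta}/6)\ge1/7$. The number $Z_j$ of survivors at depth $j$ thus satisfies $\mathbb P(Z_j>i)\le(6/7)^i$, which gives $\mathbb Ee^{Z_j/10}\le4$. By convexity,
$$\mathbb E\exp\Big(\frac{Z_0+\dots+Z_H}{10(H+1)}\Big)\le4 .$$
There are at most $2+3\sum_jZ_j$ draws. By Markov's inequality, aborting after $M$ draws changes the law by at most $\zeta$.

(ii) Put $q=\log(2H/\zeta)$ and $w=2(k+q)\ge4$. Start with $u$ equal to the largest score, and repeat the following round $H$ times.

1. Split every particle.
2. For $v\le u$, let $F(v)$ be the sum of the unprimed $h(v)$ over all particles. If $F(u)\ge w$, lower $u$ to the least integer $v$ with $F(v)\ge w$.
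3. Thin every particle at level $u$. Abort if more than $14w$ survive.

At the end, sample the $u$-contents of the leaves and return the best $k$ points, or all of them if there are fewer. A round makes at most $42w$ draws, which gives the stated $M$.

At any stage, let $\Gamma$ be the law of the best $k$ points in the union of the current $u$-contents. Initially its average is the law of $\mathcal A_k$. At the end it is the conditional law of the returned value. By Lemma A.3, splitting and thinning preserve its average. It remains to bound the errors from lowering and aborting.

If $u$ is lowered, the number $Z$ of non-empty $u$-contents is a sum of independent Bernoulli variables with mean at least $e^{-8\eta}w$. The best $k$ points change only if $Z<k$, and
$$\mathbb P(Z<k)\le e^k\,\mathbb Ee^{-Z}\le e^{k-w/2}=e^{-q}.$$

A score value determines a time, and the particles have disjoint intervals. Hence $F(v)-F(v-1)\le1$, and $F(u)\le w+1$ after step 2. Under either chain, the particles survive step 3 independently, each with probability at most $6h(u)$. The probability of aborting is therefore at most
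$$\exp\big(6(e-1)(w+1)-14w\big)\le e^{-w}\le e^{-q}.$$
The total error is at most $2He^{-q}=\zeta$. ∎

### A.5 Proof of Theorem 3.2

If $C$ is large, $\varepsilon\le1$ implies $\eta:=3\varepsilon_0\le1/100$. Apply Lemma A.1, which changes each path law by at most $\delta/500$. Extend $g$ and the $S_n$ arbitrarily to the new states.

For (ii), replace $g$ by
$$g_j(n,x)=N\lfloor j\arctan g(n,x)\rfloor+n.$$
This takes finitely many integer values, and distinct times never share one. On every path, $g_j$ ranks the states as $g$ does once $j$ is large. The outputs thus converge in total variation, and it suffices to treat $g_j$.

Extend the chains to length $2^H$ by identity kernels. Give the added times empty sets $S_n$ and distinct scores larger than all the others.

Apply Lemma A.4 with $\zeta=\delta/10$. The number of draws is $O(H\ell)$ in case (i) and $O(H(k+\ell+\log H))$ in case (ii). By (F2), the two simulated outputs are $(\varepsilon,\delta/2)$-indistinguishable when $C$ is large; the quadratic term is absorbed because $\varepsilon\le1$. Now (F1) completes the proof, since
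$$\delta/2+(1+e)(\delta/10+\delta/500)\le\delta.\qquad∎$$

### A.6 Proof of Proposition 3.4

The dataset is one bit. A *response* is an independent bit that equals it with probability $e^{\varepsilon_0}/(1+e^{\varepsilon_0})$. Let $\mathrm E=\{0,1\}^H$, and let $d_i(n)$ be the $i$-th binary digit of $n-1$.

Draw $X_1$ uniformly. From time $n$ to time $n+1$, one digit $i$ changes from $0$ to $1$ and all lower digits change from $1$ to $0$. Add a fresh response, modulo 2, to coordinate $i$. Replace the lower coordinates by fresh uniform bits, and keep the higher ones.

*Privacy at fixed times.* For $1\le s<t$, let $i$ be the highest index with $d_i(s)\ne d_i(t)$. Between these times the higher coordinates are unchanged, and coordinate $i$ receives exactly one response. The lower coordinates of $X_t$ are uniform and independent of that response. Thus $P_{s,t}(x,\cdot)$ is a data-independent randomisation of one response, and is $\varepsilon_0$-DP. For $s=0$, the law of $X_t$ is uniform.

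*The stopped state.* Let
$$S_n=\{x:\ x_i=0\text{ whenever }d_i(n)=0\}.$$
During the first half of the run, the top coordinate is a fixed uniform bit. If it is $0$, then $\tau$ lies in the first half, because all lower digits equal $1$ at the end of that half. If it is $1$, then $\tau$ lies in the second half, where the top coordinate is $1$ plus a response.

On the relevant half, the lower coordinates form an independent copy of the construction with $H-1$ digits. By induction, the digits $d_i(\tau)$ are independent uniform bits, and each digit equal to $1$ exposes an independent response.

Put $Y_i=0$ if $d_i(\tau)=0$, and otherwise let $Y_i=\pm1$ encode that response. Let $t=H^{-1/2}$ and $\theta=\tanh(\varepsilon_0/2)$. Under the two datasets,
$$\mathbb E\sin\Big(t\sum_iY_i\Big)=\pm\operatorname{Im}w^H,\qquad w=\frac{1+\cos t}2+\mathrm i\,\frac{\theta\sin t}2 .$$
We have $|w|^H\ge(1-t^2/4)^H\ge3/4$. Since $\varepsilon_0\le t\le1$,
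$$H\arg w=H\arctan\big(\theta\tan(t/2)\big)\in\Big[\tfrac15\varepsilon_0\sqrt H,\ \tfrac13\varepsilon_0\sqrt H\Big].$$
Using $\sin x\ge0.98x$ on $[0,1/3]$, we get $\operatorname{Im}w^H\ge\varepsilon_0\sqrt H/7$. This is a lower bound on the total variation distance between the two outputs. For an $(\varepsilon,\delta)$-DP algorithm that distance is at most $\varepsilon+\delta$. ∎

## B Proofs and auxiliary results for Section 4

Fix adjacent datasets and the map $\Phi$ of Assumption 4.1. Put $\rho=1-\gamma\lambda$ and $\sigma^2=2\gamma/\beta$. The *reference chain* is $x_{n+1}=\Phi(x_n)+\sigma z_{n+1}$.

We use two sub-Gaussian norms, the second for centred variables only:
$$\|f\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{f^2/s^2}\le2\},\qquad \|f\|_G=\inf\{s>0:\mathbb Ee^{tf}\le e^{t^2s^2/2}\text{ for all }t\}.$$
On centred variables they are equivalent up to universal constants (Vershynin, 2018, Proposition 2.5.2). Conditional expectation increases neither.

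Write $\operatorname{Ent}\varphi=\mathbb E[\varphi\log\varphi]-\mathbb E\varphi\log\mathbb E\varphi$. By the variational formula for entropy (see Bobkov and Götze, 1999), $\|f\|_G\le s$ if and only if
$$|\mathbb E[f\varphi]|\le s\sqrt{2\operatorname{Ent}\varphi}\tag{2}$$
for every probability density $\varphi$ that is bounded and bounded away from zero.

### B.1 Contraction of the reference chain

**Lemma B.1.** *Start the reference chain at a fixed point. If $f$ is a centred function of $x_1,\dots,x_n$, then $\|\mathbb E[f\mid x_{n+1}]\|_G\le\rho\|f\|_G$.*

*Proof.* The entropy inequality we need is the backward step in the analysis of the proximal sampler by Chen et al. (2022). We include a short derivation.

Let $\varphi(x_{n+1})$ be a density as in (2). Put $U=\Phi(x_n)$ and $h(u)=\mathbb E\varphi(u+\sigma z)$. The vector $U$ is a Lipschitz function of $(z_1,\dots,z_n)$, with squared constant at most $\kappa=\sigma^2\rho^2/(1-\rho^2)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
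$$\operatorname{Ent}h(U)\le\frac\kappa2\,\mathbb E\frac{|\nabla h(U)|^2}{h(U)}.$$
The vector $\sigma\nabla h(u)/h(u)$ is the mean of $z$ under the density $\varphi(u+\sigma z)/h(u)$. Applying (2) to linear functions of $z$ yields
$$|\nabla h(u)|^2/h(u)\le2\sigma^{-2}\operatorname{Ent}\varphi(u+\sigma z).$$
By the chain rule for entropy,
$$\operatorname{Ent}h(U)\le\kappa\sigma^{-2}\big(\operatorname{Ent}\varphi(x_{n+1})-\operatorname{Ent}h(U)\big).$$
That is, $\operatorname{Ent}h(U)\le\rho^2\operatorname{Ent}\varphi(x_{n+1})$. Since $\mathbb E[f\varphi(x_{n+1})]=\mathbb E[fh(U)]$, the lemma follows from (2). ∎

### B.2 Proof of Theorem 4.2

Put $A=\log(eT/\ell)\ge1$. Write $\varepsilon=C_*\mu\ell\sqrt A\le1$, where the universal constant $C_*\ge1$ is chosen last. We have $\mu\le1$ and
$$\mu^{-2}\ge C_*^2\ell^2A\ge C_*^2\max\{\ell,\log(eT)\}.$$
For any given universal $C,c_0$, a large enough $C_*$ therefore ensures
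$$CTe^{-c_0/\mu^2}\le\delta_1:=\delta/10 .\tag{3}$$

**Step 1: blocks and interpolation.** Let $b=\lceil1/(\gamma\lambda)\rceil\le2/(\gamma\lambda)$. Group the states into blocks $Y_u=(x_{(u-1)b+1},\dots,x_{ub})$, with $Y_0$ constant and equal to $x_0$. We run the chain forever, but only $x_1,\dots,x_N$ compete for the best score. These lie in the first $T$ blocks.

Let $Q$ be the block kernel of the reference chain. Let $\Lambda(y,\cdot)$ be the density, with respect to $Q(y,\cdot)$, of the block kernel for $\mathcal D$. Given the mini-batches, this is the density of an adapted shift of standard Gaussian vectors, of squared length at most $b\gamma^2c^2/\sigma^2\le\mu^2$. Iterated Gaussian integration and Jensen's inequality give
$$\int\Lambda(y,\cdot)^t\,\mathrm dQ(y,\cdot)\le e^{(t^2+|t|)\mu^2/2}\qquad(t\in\mathbb R).$$
Hence $\|\log\Lambda(y,\cdot)\|_{\psi_2}\le C\mu$ under $Q(y,\cdot)$.

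Let $\eta_0\le1/2$ be a universal constant, fixed in Step 2. Define $\xi(y,\cdot)$ by clipping $\Lambda(y,\cdot)-1$ to $[-\eta_0/2,\eta_0/2]$ and subtracting the mean. The clipped variable is at most $2|\log\Lambda|$ in absolute value. Together with the Cauchy–Schwarz inequality, this gives, under every $Q(y,\cdot)$,
$$|\xi|\le\eta_0,\qquad\|\xi\|_G\le C\mu,\qquad\mathbb E|\Lambda-1-\xi|\le Ce^{-c_0/\mu^2}.$$

For $\theta\in[0,1]$, let $\mathbb P^\theta$ be the law of the block chain with kernel $(1+\theta\xi)Q$. Then $\mathbb P^0$ is the reference law. By (3), on the first $T$ blocks, $\mathbb P^1$ is within $\delta_1$ in total variation of the law for $\mathcal D$.

Fix a measurable set $B$ of outputs, and put $F=\mathbf 1\{\mathcal A_1\in B\}$ and $p(\theta)=\mathbb E^\theta F$. With $\xi_u=\xi(Y_u,Y_{u+1})$,
$$\frac{\mathrm dp}{\mathrm d\theta}=\sum_{u=0}^{T-1}\mathbb E^\theta[Fs_u],\qquad s_u=\frac{\xi_u}{1+\theta\xi_u}.\tag{4}$$

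**Step 2: decomposition into windows.** For $j\ge1$, let
$$m_{u,j}=\mathbb E^\theta[s_u\mid Y_u,Y_{u+j}],\qquad \zeta_{u,j}=m_{u,j}-m_{u,j+1}.$$
By the Markov property,
$$\mathbb E^\theta[\zeta_{u,j}\mid Y_u,Y_{u+j+1}]=0.\tag{5}$$

To estimate these terms, fix the value of $Y_u$ and work under the reference law. Define operators
$$\mathcal T_jf=\mathbb E^0\big[f(Y_{u+j})(1+\theta\xi_{u+j})\mid Y_{u+j+1}\big].$$
They preserve centring. By Bayes' formula, $m_{u,j}=f_j/d_j$, where
$$f_1=\xi_u,\qquad d_1=1+\theta\xi_u,\qquad f_{j+1}=\mathcal T_jf_j,\qquad d_{j+1}=\mathcal T_jd_j.$$
Here $d_j$ is the density of the $\mathbb P^\theta$-law of $Y_{u+j}$ with respect to its reference law.

Let $f$ be a centred function of $Y_{u+j}$. Then $\mathcal T_{j+1}\mathcal T_jf$ is $\mathbb E^0[f\mid Y_{u+j+2}]$ plus the conditional expectation of a centred variable bounded by $3\eta_0|f|$. A whole block separates $Y_{u+j}$ from $Y_{u+j+2}$, and $\rho^b\le e^{-1}$. Iterating Lemma B.1 therefore gives
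$$\|\mathcal T_{j+1}\mathcal T_jf\|_G\le(e^{-1}+C\eta_0)\|f\|_G .$$
Similarly, $\|\mathcal T_jf\|_G\le(1+C\eta_0)\|f\|_G$. The constants here come only from the equivalence of the two norms. Fix $\eta_0$ so that these factors are at most $1/2$ and $2$ respectively. Since
$$d_{j+1}-1=\mathcal T_j(d_j-1)+\theta\,\mathbb E^0[\xi_{u+j}\mid Y_{u+j+1}],$$
we obtain
$$\|f_j\|_G\le C\mu2^{-j/2},\qquad\|d_j-1\|_G\le C\mu .$$
In particular, $\mathbb E^\theta|m_{u,j}|\le C\mu2^{-j/2}$. Hence $s_u=\sum_{j\ge1}\zeta_{u,j}$ in $L^1(\mathbb P^\theta)$.

Put $\bar m_{u,j}=m_{u,j}\mathbf 1\{1/2\le d_j\le2\}$. Given $Y_u$, for every $s>0$,
$$\mathbb E^\theta\big[e^{\bar m_{u,j}^2/s^2}-1\big]\le2\,\mathbb E^0\big[e^{4f_j^2/s^2}-1\big],$$
$$\mathbb E^\theta|m_{u,j}-\bar m_{u,j}|\le(\mathbb E^0f_j^2)^{1/2}\,\mathbb P^0(|d_j-1|>1/2)^{1/2}.$$
Consequently, with $a_j=C\mu2^{-j/2}$ for a suitable $C$, the variables $\bar\zeta_{u,j}=\bar m_{u,j}-\bar m_{u,j+1}$ satisfy
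$$\mathbb E^\theta\big[e^{\bar\zeta_{u,j}^2/a_j^2}\mid Y_u\big]\le2,\qquad \mathbb E^\theta|\zeta_{u,j}-\bar\zeta_{u,j}|\le a_je^{-c_0/\mu^2}.\tag{6}$$

**Step 3: few windows can change the winner.** We use the classical device of symmetrisation by a ghost sample. Fix $j$, and let $\mathcal U$ be a residue class modulo $j+1$ in $\{0,\dots,T-1\}$. For $u\in\mathcal U$, put $W_u=(Y_{u+1},\dots,Y_{u+j})$.

Condition on all blocks outside these windows. The $W_u$ are then independent, and by (5) each $\zeta_{u,j}$ is a centred function of $W_u$. Let $W_u^*$ be conditionally independent copies, and let $\zeta^*_{u,j}$ be the same function of $W^*_u$.

Let $\Pi$ be the set of $u\in\mathcal U$ for which $W_u$ or $W_u^*$ contains a competing state that beats every competing state of the original path outside $W_u$. The event $\{u\in\Pi\}$ is invariant under exchanging $W_u$ and $W^*_u$. Outside this event, the exchange does not alter $F$. Therefore
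$$\mathbb E^\theta[F\zeta_{u,j}]=\mathbb E^\theta[F(\zeta_{u,j}-\zeta^*_{u,j})]=\mathbb E^\theta\big[F(\zeta_{u,j}-\zeta^*_{u,j})\mathbf 1_{u\in\Pi}\big].\tag{7}$$

We claim that $\mathbb P^\theta(|\Pi|\ge i+1)\le2^{-i}$. Apart from at most one index, every $u\in\Pi$ has a copy $W^*_u$ that strictly beats the original winner. Condition also on the unordered pairs $\{W_u,W_u^*\}$, and rank the pairs by their best state. If $|\Pi|\ge i+1$, then in each of the top $i$ pairs the copy is strictly better than the original. The assignments within pairs are independent and uniform, so the claim follows.

Next, put $\Sigma=\sum_{u\in\mathcal U}(\bar\zeta_{u,j}^2/a_j^2-A)_+$. By (6) and the Markov property,
$$\mathbb E^\theta e^\Sigma\le(1+2e^{-A})^T\le e^\ell .$$
Thus both $|\Pi|$ and $\Sigma$ have $L^\ell$ norm at most $C\ell$. Since $|x|\le\sqrt A+(x^2-A)_+$,
$$\sum_{u\in\Pi}|\bar\zeta_{u,j}|\le a_j\big(|\Pi|\sqrt A+\Sigma\big).$$
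The same bounds hold for the copies, because replacing all windows preserves the law of the path. Hölder's inequality, (6) and (7) now give
$$\Big|\sum_{u\in\mathcal U}\mathbb E^\theta[F\zeta_{u,j}]\Big|\le Ca_j\,\ell\sqrt A\;p^{1-1/\ell}+2Ta_je^{-c_0/\mu^2}.\tag{8}$$

**Step 4: integration.** Sum (8) over the $j+1$ residue classes and over $j$, using $\sum_j(j+1)a_j\le C\mu$. Note that
$$p^{1-1/\ell}\le\delta_1^{-1/\ell}(p+\delta_1)\le10e\,(p+\delta_1).$$
By (3) and (4), for $C_*$ large,
$$\Big|\frac{\mathrm d}{\mathrm d\theta}\log(p+\delta_1)\Big|\le C\mu\ell\sqrt A\le\varepsilon/2 .$$
The same argument applies to $\mathcal D'$, with the same reference chain and hence the same $p(0)$. We conclude that
$$\mathbb P(\mathcal A_1(\mathcal D)\in B)\le p_{\mathcal D}(1)+\delta_1\le e^\varepsilon\big(p_{\mathcal D'}(1)+\delta_1\big)\le e^\varepsilon\,\mathbb P(\mathcal A_1(\mathcal D')\in B)+2e\delta_1 .$$
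Since $2e\delta_1\le\delta$, the theorem follows. ∎

### B.3 Proof of Proposition 4.3

Take $d=1$, $\beta=\gamma=\lambda=1$ and $N=T$. Let the potential be $x^2/2$ for $\mathcal D$ and $x^2/2-\mu x$ for $\mathcal D'$. Assumption 4.1 holds with $\Phi=0$ and $c=\mu$. The variables $x_n/\sqrt2$ are independent Gaussians of unit variance. Their mean is $0$ under $\mathcal D$ and $m=\mu/\sqrt2$ under $\mathcal D'$. Use the score $g(n,x)=-x$.

Let $\mathsf F$ be the standard normal distribution function and $R=-\log\mathsf F$. Choose $v$ with $TR(v)=\ell/4$. Then $1-\mathsf F(v)\le\ell/(4T)\le1/4$, so $v\ge c_0\sqrt{\log(eT/\ell)}$. The function $R$ is convex, and
$$-R'(v)=\frac{\mathsf F'(v)}{\mathsf F(v)}\ge v\,\frac{1-\mathsf F(v)}{\mathsf F(v)}\ge vR(v).$$
Hence $R(v-m)\ge(1+mv)R(v)$.

The released state is at most $\sqrt2\,v$ with probability $\delta^{1/4}$ under $\mathcal D$, and with probability at most $\delta^{1/4}e^{-mv\ell/4}$ under $\mathcal D'$. So $(\varepsilon,\delta)$-DP requires
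$$\varepsilon\ge mv\ell/4+\log(1-\delta^{3/4})\ge mv\ell/4-2\delta^{3/4}.\qquad∎$$
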